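# Performative Stability beyond Matroids: Extendible Systems versus $p$-Systems under Low-Dimensional Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A selected set can change the distribution under which it is evaluated. It is approximately *performatively stable* if it remains a good choice under that distribution. Known guarantees for performative submodular selection describe the quality of such a set, but not when one exists. We study existence when feedback acts through a $d$-dimensional Lipschitz statistic, with sensitivity $\rho$ per element.

For modular utilities and $p$-extendible constraints with $p\ge2$, we find the exact threshold $(d+1)/(pd+1)$. Below this ratio, a stable set exists with additive slack $O(\rho)$, whatever the size of the instance. Above it, the slack may have to be of order $\rho$ times the diameter of the feasible family. The same threshold governs softmax weighted coverage with $d+1$ topics and sufficiently small items. For monotone submodular utilities, the threshold lies between $(d+1)/((p+1)d+1)$ and $(d+1)/((p+\frac12)d+1)$. For $p$-systems it is at most $1/((p-1)d+1)$, which vanishes as $d$ grows for every $p>1$. The existence proof is not an efficient algorithm.

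## 1 Introduction

Subset selection is often subject to several restrictions at once, such as quotas, assignments and conflicts. Greedy handles very general restrictions when the objective is fixed. In a deployed system, however, the selection may alter the preferences it was chosen to serve. Anonymous (2027) models this by

$$G(A;T):=\mathbb E_{\xi\sim\mathcal D(T)}[f(A,\xi)],\qquad F(S):=G(S;S),$$

where each $f(\cdot,\xi)$ is normalized, monotone and submodular. A set $S$ in the feasible family $\mathcal I$ is *$(\alpha,\varepsilon)$-stable* if

$$F(S)\ge\alpha\max_{A\in\mathcal I}G(A;S)-\varepsilon. \tag{1}$$

That paper derives approximate optimality from stability when $|G(A;S)-G(A;T)|\le\rho|S\triangle T|$. Its stability guarantee for repeated greedy is conditional on termination, and it leaves constraints beyond cardinality open.

Two questions follow. The first is how small the slack $\varepsilon$ can be. A best response to $\emptyset$ is always $(1,2\rho\Delta_{\mathcal I})$-stable, where $\Delta_{\mathcal I}:=\max_{S,T\in\mathcal I}|S\triangle T|$. This says nothing when many small influences add up to a large shift. The second is whether a constraint that permits a constant-factor approximation also permits a constant-factor stable set.

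We study both questions for $d$-dimensional feedback (Assumption 3.1). Write

$$r(p,d):=\frac{d+1}{pd+1}.$$

The contributions are as follows.

- **Limits on stability.** Under $p$-extendible constraints, every ratio above $r(p,d)$ can require slack $\Omega(\rho\Delta_{\mathcal I})$, even for modular utilities. Under $p$-systems, the same holds above $1/((p-1)d+1)$. Thus greedy can be almost exact on every frozen objective while stability with small slack fails at any prescribed constant ratio (Section 4).
- **Greedy across all feedback parameters.** On extendible systems, greedy choices can be coordinated so that sufficiently close parameters give sets that differ in at most $2d$ elements. This makes a fixed-point argument possible without a convex relaxation of the constraint (Section 5).
- **Matching existence guarantees.** For $p$-extendible constraints with $p\ge2$, slack $O(\rho)$ suffices below $r(p,d)$ for modular utilities, and below $r(p+1,d)$ for monotone submodular ones. The constant depends only on $p$, $d$ and the ratio. For softmax weighted coverage with $d+1$ topics and sufficiently small items, zero slack suffices below $r(p,d)$, and this is sharp (Section 6).

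## 2 Related work

**Existence of performatively stable decisions.** Perdomo et al. (2020) prove existence for convex losses by a fixed-point argument. Finding a stable point can be PPAD-hard (Anagnostides et al., 2026). For convex losses, stable mixtures exist even under discontinuous feedback (Farina & Perdomo, 2026). These results do not give a single feasible subset. For subsets, Anonymous (2027) shows that exact stability can fail with two elements. The idea that small individual influence yields approximate pure equilibria comes from large games (Kearns & Mansour, 2002; Azrieli & Shmaya, 2013), whose players choose without a joint constraint.

**Optimization over independence systems.** On $p$-systems, greedy has ratio $1/p$ for modular objectives (Jenkyns, 1976) and $1/(p+1)$ for monotone submodular ones (Fisher et al., 1978). Mestre (2006) introduced the subclass of $p$-extendible systems. For these, Feldman et al. (2017) show that ratios above $1/p$ and $1-e^{-1/p}$, respectively, are not achievable efficiently. Our extendible example adapts their two-slope cost, and its submodular version uses the symmetry-gap objective of Vondrák (2013). Chatziafratis et al. (2017) separate the two constraint classes for local search and for recovery of perturbation-resilient optima. Their separation concerns particular algorithms, whereas ours concerns the existence of a solution.

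**Topological methods and continuity.** Fixed-point and connectivity arguments are established tools for finding representative independent sets (Aharoni & Haxell, 2000; Aharoni et al., 2017). They control counts in prescribed classes, while our feedback statistic may be nonlinear. Lipschitz algorithms (Kumabe & Yoshida, 2023) make a distribution over outputs vary continuously. Condition (1) requires control of the realized set.

To our knowledge, no earlier result gives stable sets with slack independent of the diameter under these constraints. Table 1 collects the bounds.

**Table 1.** Stability thresholds (Definition 3.1) for $d$-dimensional feedback.

| Constraint | Utility | Greedy without feedback | Stability threshold (this work) |
|---|---|---|---|
| $p$-extendible, $p\ge2$ | modular | $1/p$ | exactly $r(p,d)$ |
| $p$-extendible, $p\ge2$ | monotone submodular | $1/(p+1)$ | in $[r(p+1,d),\,r(p+\frac12,d)]$ |
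| $p$-system, $p>1$ | modular | $1/p$ | at most $1/((p-1)d+1)$ |

## 3 Preliminaries

**Constraints.** Let $V$ be finite, and let $\mathcal I\subseteq2^V$ be nonempty and downward closed. It is a *$p$-system* if, within each $U\subseteq V$, the sizes of the maximal feasible subsets differ by a factor of at most $p$.

For an integer $p$, it is *$p$-extendible* if the following holds. Whenever $C\subseteq D\in\mathcal I$, $e\notin D$ and $C+e\in\mathcal I$, some $Y\subseteq D\setminus C$ with $|Y|\le p$ satisfies $(D\setminus Y)+e\in\mathcal I$. Intersections of $p$ matroids are $p$-extendible, and $p$-extendible families are $p$-systems.

**Feedback.** Throughout, $d\ge1$.

**Assumption 3.1** ($d$-dimensional feedback). There are a compact convex set $\Theta\subseteq\mathbb R^d$, a map $\phi:\mathcal I\to\Theta$, and normalized monotone submodular functions $g_\theta$ on $2^V$, continuous in $\theta\in\Theta$, such that $G(A;T)=g_{\phi(T)}(A)$. For some norm, all $A,S,T\in\mathcal I$ and all $\theta,\theta'\in\Theta$,

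$$\|\phi(S)-\phi(T)\|\le\lambda|S\triangle T|,\qquad |g_\theta(A)-g_{\theta'}(A)|\le L\|\theta-\theta'\|. \tag{2}$$

We put $\rho:=L\lambda$. The instance is *modular* if every $g_\theta$ is modular.

If there are $d+1$ states $\xi$, this follows from Assumptions 5.1 and 5.2 of Anonymous (2027) with the same $\rho$: take $\phi=\mathcal D$ and the Wasserstein norm on the simplex.

Some bound on the dimension is necessary. If $G(A;T)=\rho|A\setminus T|$, the constraint is $|A|\le k$, and $|V|\ge2k$, then every set needs slack $\alpha\rho k$.

**Definition 3.1** (Stability threshold). The threshold of a class of instances is the supremum of those $\alpha\in[0,1]$ for which there is a constant $K$ such that every instance in the class has an $(\alpha,K\rho)$-stable set.

## 4 Obstacles to stability

In our examples, demand moves toward whichever group is served least. Let $m=d+1$, split $V$ into blocks $V_1,\dots,V_m$ of size $N$, and set

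$$x_j(A):=\frac{|A\cap V_j|}{N},\qquad \phi(T):=\operatorname{softmax}(-\gamma x(T)),\qquad g_\theta(A):=\sum_j\theta_jx_j(A). \tag{3}$$

For large $\gamma$, a deployment earns about $\min_jx_j$, while a response is free to neglect some blocks. The constraint determines how large this advantage is. Proofs are in Appendix A.

**Theorem 4.1** (Instances without stable sets). *In each case below, let $\bar\alpha<\alpha\le1$. There are $c_0>0$ and instances satisfying Assumption 3.1, with $\rho>0$ and arbitrarily large $\Delta_{\mathcal I}$, in which no feasible set is $(\alpha,c_0\rho\Delta_{\mathcal I})$-stable.*

- *(a) Modular utilities, $p$-extendible constraints with $p\ge2$, and $\bar\alpha=r(p,d)$.*
- *(b) Monotone submodular utilities, $p$-extendible constraints with $p\ge2$, and $\bar\alpha=r(p+\frac12,d)$.*
- *(c) Modular utilities, $p$-systems with real $p>1$, and $\bar\alpha=1/((p-1)d+1)$.*
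- *(d) Modular utilities, $d=1$, intersections of $p\ge4$ partition matroids, and $\bar\alpha=4\ln p/p$.*

In part (c), $\bar\alpha<1/p$ once $d\ge2$. On those instances, repeated greedy with the a posteriori stopping rule of Anonymous (2027) never stops unless its tolerance is $\Omega(\rho\Delta_{\mathcal I})$. Part (d) shows that nearly the full loss in $p$ already occurs for pairwise conflicts.

## 5 Greedy across all feedback parameters

The following theorem is the core of the existence results. It uses neither inequality in (2). Put $c=0$ for modular instances and $c=1$ otherwise. Proofs are in Appendix B.

**Theorem 5.1** (Approximate fixed points). *Let $\mathcal I$ be $p$-extendible with $p\ge2$, let $\Theta,\phi,g$ be as in Assumption 3.1, and let $0<\alpha<r(p+c,d)$. There are $S\in\mathcal I$ and*

$$\theta\in\operatorname{conv}\{\phi(T):T\in\mathcal I,\ |T\triangle S|\le K\}$$

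*with $g_\theta(S)\ge\alpha\max_{A\in\mathcal I}g_\theta(A)$. Here $K=2^{O(d)}(p/\delta)^{O(1/\delta)}$, where $\delta:=(r(p+c,d)-\alpha)/6$.*

Running greedy separately at each $\theta$ does not suffice, because one tie can change all later choices. We instead make each choice jointly for neighboring runs.

### 5.1 Cells and common extensions

Fix $h\in(0,1]$ and integer rounds $t_0\le t<t_1$, with $t_0\ge1$. The *level-$t$ cells* are the cubes

$$v+h2^{-t}[-\tfrac12,\tfrac12)^d,\qquad v\in h2^{-t}\mathbb Z^d.$$

Cells of different levels never share a bounding hyperplane. Each level-$t$ cell will receive at most one *token* $(e,t)$, recording that item $e$ is chosen there in round $t$. For $x\in\mathbb R^d$, define:

- $X_t(x)$, the set of tokens on the cells of levels below $t$ that contain $x$;
- $U_t(x)$, the union of $X_t(x')$ over all $x'$ in the level-$t$ cell of $x$;
- $P(x)$, the set of tokens $(e,s)$ that lie in $U_t(x)\setminus X_t(x)$ for some round $t\ge2s$.

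Thus $P(x)$ records choices of other runs that remain in view for a long time. We write $\operatorname{it}(X)$ for the set of items in a token set $X$.

**Lemma 5.1** (Neighboring runs). *For any assignment of tokens:*

1. *On a level-$t$ cell, $X_t$ takes at most $2^d$ values, which agree outside at most $d$ rounds. Hence $|U_t(x)\setminus X_t(x)|\le2^dd$.*
2. *For $u\in[0,h2^{-t_1}]^d$, the sets $X_{t_1}(x)$ and $X_{t_1}(x+u)$ agree outside at most $d$ rounds.*
3. *$\sum_{(e,s)\in P(x)}1/s\le4\cdot3^dd/t_0$.*

Extendibility ensures that serving all neighboring runs excludes only boundedly many extra items.

**Lemma 5.2** (Common extensions). *Let $\mathcal I$ be $p$-extendible.*

1. *For $C,D\in\mathcal I$, some $Y\subseteq D\setminus C$ with $|Y|\le p|C\setminus D|$ satisfies $(D\setminus Y)\cup C\in\mathcal I$.*
2. *Let $A,S,S^1,\dots,S^k\in\mathcal I$ with $|S^l\setminus S|\le d$ for every $l$. All but at most $p|S\setminus A|+kpd$ items $e\in A$ satisfy $S^l\cup\{e\}\in\mathcal I$ for every $l$.*

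### 5.2 The selection rule

A very valuable item in one run could distort the marginal gains of its neighbors. We therefore give the token $(e,t)$ a cap $\kappa_t:=4/(\delta t)$. Each item of $V$ is also regarded as a token, with infinite cap. Writing $\kappa(\cdot)$ for total cap, define

$$\hat g(X):=\min_{Y\subseteq X}\{g(\operatorname{it}(Y))+\kappa(X\setminus Y)\},\qquad \hat g(Y\mid X):=\hat g(X\cup Y)-\hat g(X).$$

This is the convolution of Edmonds (1970).

**Lemma 5.3** (Capped objective). *If $g$ is normalized, monotone and submodular, so is $\hat g$. It equals $g$ on subsets of $V$, and $\hat g(X)\le\min\{g(\operatorname{it}(X)),\kappa(X)\}$. For $(e,t)\notin X$,*

$$\hat g((e,t)\mid X)=\min\{\kappa_t,\hat g(e\mid X)\}. \tag{4}$$

After a normalization described in Appendix B.2, $g_x$ is defined and uniformly continuous for $x\in\mathbb R^d$, and $\max_{A\in\mathcal I}g_x(A)=1$.

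Take a locally finite triangulation of $\mathbb R^d$. For each vertex $i$, let $A_i\in\mathcal I$ be optimal at that vertex, and let $\mu_i(x)$ be its barycentric coordinate. Call $i$ *active* at $x$ if $\mu_i(x)>0$. Every point has between $1$ and $d+1$ active vertices. Choose the triangulation so fine that $g_x(A_i)\ge1-\delta$ whenever $i$ is active at $x$.

> **Algorithm 1. Greedy on dyadic cells**
>
> For $t=t_0,\dots,t_1-1$ and each level-$t$ cell $Q$ with center $v$:
>
> 1. Call $e$ *admissible* if $e\notin\operatorname{it}(U_t(v))$ and $\operatorname{it}(X_t(x))+e\in\mathcal I$ for all $x\in Q$.
> 2. Among pairs $(i,e)$ with $i$ active at $v$ and $e\in A_i$ admissible, maximize $\mu_i(v)\,\hat g_v((e,t)\mid U_t(v))$.
> 3. Give $Q$ the token $(e,t)$ and the label $i$. If there is no such pair, give it neither.

Every run stays feasible by step 1. An item taken from $A_i$ blocks no other item of $A_i$ in the count of Lemma 5.2. Since at most $d+1$ of these sets are active, this saving raises the ratio from $1/(p+c)$ to $r(p+c,d)$.

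## 6 Stability guarantees

We now restore the sensitivity bounds. Proofs are in Appendix C.

**Theorem 6.1** (Slack independent of the diameter). *Suppose Assumption 3.1 holds and $\mathcal I$ is $p$-extendible with $p\ge2$. For $0<\alpha<r(p+c,d)$, there is an $(\alpha,2K\rho)$-stable set, with $K$ as in Theorem 5.1.*

*Consequently, the threshold for these constraints equals $r(p,d)$ for modular utilities. For monotone submodular utilities, it lies in $[r(p+1,d),r(p+\frac12,d)]$.*

Since $r(p+c,d)>1/(p+c)$, the greedy ratios survive feedback of every fixed dimension on extendible systems. By Theorem 4.1(c), no positive ratio does so on $p$-systems.

The exact constant extends to the weighted-coverage model of Anonymous (2027):

$$f(A,\xi)=\sum_{j=1}^m\xi_j\Big(1-\prod_{e\in A}(1-a_{ej})\Big),\qquad \xi=\operatorname{softmax}(\theta_0+\gamma B\mathbf 1_T+\sigma\zeta), \tag{5}$$

where $T$ is the deployed set and $\zeta$ is standard Gaussian. Say that the items have *size at most $\delta_0$* if $a_{ej}\le\delta_0$ and $\gamma|B_{je}|\le\delta_0$ for all $e,j$. This places no bound on the total shift $\gamma B\mathbf 1_T$.

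**Theorem 6.2** (Weighted coverage). *Consider model (5) under $p$-extendible constraints, with $p,m\ge2$.*

1. *If $0<\alpha<r(p,m-1)$, there is $\delta_0=\delta_0(p,m,\alpha)>0$ such that every instance with items of size at most $\delta_0$ has an $(\alpha,0)$-stable set.*
2. *If $r(p,m-1)<\alpha\le1$, there are instances with arbitrarily small items and no $(\alpha,0)$-stable set.*

## 7 Conclusion

Extendible systems and $p$-systems have the same greedy guarantees, but they behave differently under low-dimensional feedback. Extendible systems admit stable sets with slack independent of instance size, at ratios that stay positive as the dimension grows. General $p$-systems do not. For modular utilities and for coverage with small items, the exact extendible threshold is $(d+1)/(pd+1)$.

Several gaps remain. The general submodular threshold is determined only up to the interval in Theorem 6.1, and for $p$-systems we prove only an upper bound. Our bound on $K$ is exponential in $d$ and in $1/\delta$. The construction uses optimal responses and a fixed point, so it gives no efficient retraining procedure.

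# Appendix

## A Proof of Theorem 4.1

Use (3), with $\Theta$ the $d$-dimensional simplex under the total variation norm. One element changes one logit by $\gamma/N$, so we may take $\lambda=\gamma/N$ and $L=1$. This is an instance with $m$ states, namely $f(A,j)=x_j(A)$ and $\mathcal D=\phi$.

Fix $T$, and write $x=x(T)$ and $\theta=\phi(T)$. Then

$$\frac{\theta_j}{\|\theta\|_\infty}(x_j-x_{\min})=e^{-\gamma(x_j-x_{\min})}(x_j-x_{\min})\le\frac1\gamma. \tag{6}$$

In particular, $F(T)\le x_{\min}+m/\gamma$.

In each case we find $\eta$ and $\beta\ge1/m$, independent of $\gamma$, such that for all $T\in\mathcal I$,

$$F(T)\le\eta+m/\gamma,\qquad \max_{A\in\mathcal I}G(A;T)\ge\beta,\qquad \limsup_{N\to\infty}\eta/\beta\le\bar\alpha. \tag{7}$$

This suffices. Put $\nu=(\alpha-\bar\alpha)/(4m)$ and $\gamma=m/\nu$. For large $N$ we have $\alpha\beta-\eta\ge2\nu$, so every set needs slack at least $\nu$. Each family below contains $V_1$, so $N\le\Delta_{\mathcal I}\le mN$. Hence $\rho\Delta_{\mathcal I}\le Lm\gamma$, and $c_0=\nu/(2Lm\gamma)$ works.

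**(a)** Let $N=(pd+1)q$ for an integer $q$. Define

$$\Psi(S)=|S|+(p-1)\sum_j\min\{|S\cap V_j|,q\},\qquad \mathcal I=\{S:\Psi(S)\le pmq\}.$$

Every marginal cost lies in $[1,p]$. To verify extendibility, delete all of $D\setminus C$ if it has at most $p$ elements. Otherwise delete any $p$ of them, which frees enough budget for $e$.

Each block is feasible, since $N+(p-1)q=pmq$. So $\beta=1/m$ works. A feasible set cannot have more than $q$ elements in every block, so $\eta=1/(pd+1)$ works. Then $\eta/\beta=r(p,d)$.

**(b)** Keep this family and $\phi$, and use

$$g_\theta(A)=1-\prod_j\Big(1-\frac{\theta_j}{\|\theta\|_\infty}x_j(A)\Big).$$

As a function of $x\in[0,1]^m$, this has nonnegative first and nonpositive second partial derivatives. It is therefore monotone and submodular in $A$. Its Lipschitz constant $L$ in $\theta$ depends only on $m$, because $\|\theta\|_\infty\ge1/m$. The state here is deterministic, $\xi=\phi(T)$.

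A block with largest $\theta_j$ has value $\beta=1$. By (6), we may take $\eta=1-(1-u)^m$ with $u=1/(pd+1)$. The function

$$\psi(u)=mu-(1+du/2)(1-(1-u)^m)$$

has $\psi(0)=\psi'(0)=0$ and $\psi''(u)=md(1+d/2)u(1-u)^{d-1}\ge0$ on $[0,1]$. Hence $\eta\le mu/(1+du/2)=r(p+\frac12,d)$.

**(c)** Let $q=\lceil N/((p-1)m+1)\rceil$ and

$$\mathcal I=\{S:\min_j|S\cap V_j|\le q\}.$$

If $U\notin\mathcal I$, each maximal feasible subset of $U$ arises by reducing one block of $U$ to $q$ elements. These subsets have size at least $mq$, and their sizes differ by at most $N-q\le(p-1)mq$. So $\mathcal I$ is a $p$-system.

Take $\eta=q/N$. Reducing only a block of least weight in $V$ gives value at least $\beta=(d+\eta)/m$. Finally,

$$\frac\eta\beta=\frac{m}{d/\eta+1}\longrightarrow\frac{m}{d(p-1)m+m}=\frac1{(p-1)d+1}.$$

**(d)** This uses the standard random construction of bipartite graphs without large balanced independent sets; see Axenovich et al. (2021). Draw $p$ independent uniform perfect matchings between $V_1$ and $V_2$. Each defines a partition matroid that allows at most one endpoint of each edge. Both blocks are feasible, so $\beta=1/2$.

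Let $\eta=2\ln p/p$ and $s=\lceil\eta N\rceil$. Two fixed $s$-subsets on opposite sides span no edge with probability at most $(1-s/N)^{sp}\le p^{-2s}$. There are at most $(\mathrm e/\eta)^{2s}$ such pairs, and $p\eta>\mathrm e$ for $p\ge4$. So for some choice of matchings, every feasible set has $x_{\min}\le\eta$. This gives (7). ∎

## B Analysis of the construction in Section 5

### B.1 Proofs of the lemmas

**Proof of Lemma 5.1.** Call the odd multiples of $h2^{-s-1}$ the *walls* of level $s$. The level-$s$ cell of a point changes only when a coordinate crosses such a wall. A number is a wall of at most one level, and all walls of levels below $t$ lie in $h2^{-t}\mathbb Z$.

Each side of a level-$t$ cell contains exactly one point of this lattice, its midpoint. So $X_t$ is constant on each of the $2^d$ half-open orthants of the cell, and each coordinate affects at most one round. This proves part 1. Part 2 follows in the same way, since $(x_l,x_l+h2^{-t_1}]$ contains one point of $h2^{-t_1}\mathbb Z$.

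For part 3, fix an integer $a\ge t_0$, and let $(e,s)\in P(x)$ with $a\le s<2a$. For some $t\ge2a$, a coordinate of the center of the level-$t$ cell of $x$ is a level-$s$ wall. That wall lies in $h2^{-2a}\mathbb Z$, within $h2^{-2a-1}$ of the corresponding coordinate of $x$. There are at most two such points per coordinate. Hence at most $2d$ rounds in $[a,2a)$ contribute to $P(x)$.

The tokens contributed by round $s$ belong to the level-$s$ cell of $x$ or to adjacent cells, so there are at most $3^d$ of them. Summing $2d\,3^d/a$ over $a=t_0,2t_0,4t_0,\dots$ proves the claim. ∎

**Proof of Lemma 5.2.** For part 1, insert the elements of $C\setminus D$ one at a time. At each step, apply extendibility while protecting the elements of $C$ already present.

For part 2, insert $S$ into $A$. This gives $D=(A\setminus Y)\cup S\in\mathcal I$ with $|Y|\le p|S\setminus A|$. Separately for each $l$, insert $S^l$ into $D$, deleting a set $Y_l$ of at most $pd$ elements. Every item of $A\setminus(Y\cup\bigcup_lY_l)$ has the required property. ∎

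**Proof of Lemma 5.3.** Let $Y_1,Y_2$ attain the minimum for $X_1,X_2$. Use $Y_1\cup Y_2$ for $X_1\cup X_2$, and $Y_1\cap Y_2$ for $X_1\cap X_2$. The sum of the cap terms is unchanged and $g\circ\operatorname{it}$ is submodular, so $\hat g$ is submodular. If $X_1\subseteq X_2$, using $Y_2\cap X_1$ for $X_1$ proves monotonicity.

The choices $Y=X$ and $Y=\emptyset$ give the upper bounds. A minimizer contains every token of infinite cap, so $\hat g=g$ on subsets of $V$. Splitting the minimum according to whether $(e,t)\in Y$ gives (4). ∎

### B.2 Proof of Theorem 5.1

**Normalization and constants.** The case $\mathcal I=\{\emptyset\}$ is trivial. Otherwise, it suffices to treat $g_\theta(A)+\nu|A|$ for each $\nu>0$. Indeed, along a sequence $\nu\to0$, one set $S$ recurs, and its parameters have a limit point in the compact hull in the statement.

We may therefore assume $\max_{\mathcal I}g_\theta>0$ everywhere, and divide by this continuous function. Extend $g$ to $\mathbb R^d$ by Euclidean projection onto $\Theta$. Fix the triangulation of Section 5.2, independently of $h$. Set

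$$t_0=\Big\lceil\frac{32(p+1)3^dd}{\delta^3}\Big\rceil,\qquad \tau_0=t_0,\qquad \tau_{l+1}=\Big\lceil\frac{4(p+1)^2\tau_l}{\delta^2}\Big\rceil,\qquad \bar\tau=\tau_{\lceil1/\delta\rceil},$$

and choose an integer $t_1>\max\{\bar\tau,|V|/\delta\}$.

**Step 1: a self-consistent run.** Run Algorithm 1, and put $S_h(x)=\operatorname{it}(X_{t_1}(x))\in\mathcal I$. Consider

$$x\longmapsto\mathbb E_u\,\phi(S_h(x+u)),\qquad u\text{ uniform on }[0,h2^{-t_1}]^d.$$

This map averages a bounded measurable function over a moving cube, so it is continuous. It sends $\Theta$ into $\Theta$. By Brouwer's theorem it has a fixed point $x_h$. By Lemma 5.1(2), every set in the average is within distance $2d$ of $S_h(x_h)$.

The tokens, labels, sets $U_t$ and admissible items along the run at $x_h$ have only finitely many possibilities as $h$ varies. Take a sequence $h\to0$ on which all of them are constant and $x_h\to\theta$.

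Denote the constant token sets by $X_t$, $U_t$ and $P$, and the labels by $i_t$. Put $S_t=\operatorname{it}(X_t)$, $X=X_{t_1}$ and $S^\circ=S_{t_1}$. Then

$$\theta\in\operatorname{conv}\{\phi(T):T\in\mathcal I,\ |T\triangle S^\circ|\le2d\}. \tag{8}$$

From now on, $g=g_\theta$ and $\mu_i=\mu_i(\theta)$, and "active" refers to $\theta$. Define the gains

$$y_t=\hat g(X_{t+1})-\hat g(X_t),\qquad z_t=\mu_{i_t}y_t,$$

with $z_t=0$ in a round without a token. By Lemma 5.3, $0\le y_t\le\kappa_t$ and $\sum_ty_t=\hat g(X)\le g(S^\circ)\le1$.

The centers of the cells containing $x_h$ converge to $\theta$. Pass to the limit in the selection rule, and use $X_t\subseteq U_t$ and (4). For every active $i$ and every $e\in A_i$ admissible in round $t$, we obtain

$$z_t\ge\mu_i\min\{\kappa_t,\hat g(e\mid U_t)\}. \tag{9}$$

**Step 2: weights on the active sets.** Fix an active $i$, and let $\bar X=X\cup P$. Lemma 5.1(3) gives $\kappa(P)\le16\cdot3^dd/(\delta t_0)\le\delta$. Order $A_i$ arbitrarily, let $A_i^{<e}$ be the items before $e$, and define

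$$w_i(e)=\begin{cases}g(\{e\}),&c=0,\\ \hat g(e\mid\bar X\cup A_i^{<e}),&c=1.\end{cases}$$

Let $q_{it}=1-c$ if round $t$ has label $i$, and $q_{it}=p$ otherwise. Put $n_i(t)=\sum_{t_0\le s<t}q_{is}$. We prove three facts.

**(W1)** $\ 1-2\delta-c\,\hat g(X)\le w_i(A_i)\le1$.

For $c=0$, this follows from $1-\delta\le g(A_i)\le1$. For $c=1$, we have $w_i(A_i)=\hat g(A_i\mid\bar X)$. This lies between $g(A_i)-\hat g(X)-\kappa(P)$ and $g(A_i)$.

**(W2)** In round $t$,

$$\sum_{e\in A_i\text{ admissible}}\big(w_i(e)-\hat g(e\mid U_t)\big)_+\le\frac{8\cdot2^dd}{\delta t}.$$

For $c=0$, every term vanishes, because an admissible item does not occur in $U_t$.

For $c=1$, put $w'(e)=\hat g(e\mid\bar X\cup U_t\cup A_i^{<e})$. This is at most both $w_i(e)$ and $\hat g(e\mid U_t)$. So the sum is at most

$$w_i(A_i)-w'(A_i)=\hat g(A_i\mid\bar X)-\hat g(A_i\mid\bar X\cup U_t)\le\hat g(U_t\mid\bar X)\le\kappa(U_t\setminus\bar X).$$

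The last set has at most $2^dd$ tokens. By the definition of $P$, each comes from a round $s>t/2$, so its cap is at most $8/(\delta t)$.

**(W3)** In round $t$, at most $n_i(t)+\delta t/2$ items of $A_i$ with positive weight are inadmissible.

By Lemmas 5.1(1) and 5.2(2), at most $p|S_t\setminus A_i|+2^dpd$ items fail the feasibility test. At most $2^dd$ others occur in $U_t\setminus X_t$. The two constant terms sum to at most $\delta t/4$. Every remaining inadmissible item lies in $S_t\cap A_i$.

For $c=0$, we have $p|S_t\setminus A_i|+|S_t\cap A_i|\le n_i(t)$, which proves the claim.

For $c=1$, we have $p|S_t\setminus A_i|\le n_i(t)$. Suppose $e$ was chosen in a round $s<t$ with $y_s<\kappa_s$. Two applications of (4) give

$$\hat g(X_{s+1})=\hat g(X_s+e)=\hat g(X_{s+1}+e),$$

so $w_i(e)=0$. Every item of positive weight in $S_t\cap A_i$ therefore had gain $\kappa_s\ge\kappa_t$. There are at most $1/\kappa_t=\delta t/4$ such items.

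**Step 3: charging weights to rounds.** For real $u>0$, let $w_i^\downarrow(u)$ be the $\lceil u\rceil$-th largest weight in $A_i$, or zero if there is none. This function is nonincreasing, integrates to $w_i(A_i)$, and is at most $1/u$.

Put $u_t=n_i(t)+\delta t$. We claim that

$$z_t\ge\mu_i\Big(w_i^\downarrow(u_t)-\frac{16\cdot2^dd}{\delta^2t^2}\Big). \tag{10}$$

This is immediate if $w_i^\downarrow(u_t)=0$. Otherwise, by (W3), at least $\delta t/2$ of the $\lceil u_t\rceil$ heaviest items are admissible. By (W2), one of them has $\hat g(e\mid U_t)$ at least the expression in parentheses. Also $w_i^\downarrow(u_t)\le1/(\delta t)\le\kappa_t$. So (9) gives (10).

Since the gains sum to at most $1$, some $l<\lceil1/\delta\rceil$ satisfies

$$\sum_{\tau_l\le t<\tau_{l+1}}y_t\le\delta. \tag{11}$$

Set $\tau=\tau_l$, and define

$$E=\sum_{t<\tau}y_t,\qquad W=\sum_{t\ge\tau}y_t,\qquad W_i=\sum_{t\ge\tau,\ i_t=i}y_t,\qquad Z=\sum_{i\text{ active}}\mu_iW_i.$$

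Let $H_i$ consist of the $(p+1)\tau$ heaviest items of $A_i$, or all of $A_i$ if it is smaller. Put $\omega=\max_{i\text{ active}}w_i(H_i)$ and $b=p-1+c$.

Multiply (10) by $u_{t+1}-u_t=q_{it}+\delta$, and sum over $\tau\le t<t_1$. The left side becomes $(p+\delta)Z-b\mu_iW_i$. On the right, $u_\tau\le(p+1)\tau$ and $u_{t_1}\ge|V|$, so

$$\sum_{t\ge\tau}(u_{t+1}-u_t)\,w_i^\downarrow(u_t)\ge\int_{u_\tau}^{u_{t_1}}w_i^\downarrow(u)\,\mathrm du\ge w_i(A_i)-\omega.$$

The error terms total at most $\mu_i\cdot32(p+1)2^dd/(\delta^2t_0)\le\mu_i\delta$. With (W1), every active $i$ satisfies

$$\mu_i(D+bW_i)\le(p+\delta)Z,\qquad D:=1-3\delta-\omega-c(E+W). \tag{12}$$

**Step 4: using the dimension.** Suppose $D>0$, so that $Z>0$. Multiply (12) by $W_i/(D+bW_i)$, sum over the active $i$, and divide by $Z$. This gives

$$1\le(p+\delta)\sum_{i\text{ active}}\frac{W_i}{D+bW_i}\le\frac{(p+\delta)W}{D+bW/(d+1)}.$$

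The second inequality is Jensen's. The function $x/(D+bx)$ is increasing, concave and zero at zero, and there are at most $d+1$ numbers $W_i$, with sum at most $W$.

Therefore $D\le(p+\delta-b/(d+1))W$. This also holds if $D\le0$. Substituting for $D$ and using $W\le1$, we get

$$1-4\delta\le\omega+cE+RW,\qquad R:=\frac{(p+c)d+1}{d+1}=\frac1{r(p+c,d)}. \tag{13}$$

**Step 5: inserting the heaviest items.** Choose an active $i$ with $w_i(H_i)=\omega$. By Lemma 5.2(1), insert $H_i$ into $S^\circ\setminus S_\tau$, deleting a set $Y$ of at most $p|H_i|$ items. Call the resulting feasible set $S'$. Then

$$|S'\triangle S^\circ|\le\big(1+(p+1)^2\big)\bar\tau. \tag{14}$$

Let $X'$ consist of the tokens of $X$ from rounds $t\ge\tau$ whose items lie outside $Y\cup H_i$. No item is chosen twice in a run, so at most $(p+1)^2\tau$ tokens from these rounds are omitted. By (11), their total gain is at most

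$$\delta+(p+1)^2\tau\,\kappa_{\tau_{l+1}}\le2\delta.$$

Submodularity gives $\hat g(X')\ge W-2\delta$. We also have $\hat g(H_i\mid X')\ge\omega$. For $c=0$, this holds because $H_i$ is disjoint from $\operatorname{it}(X')$. For $c=1$, it follows from $X'\subseteq\bar X$ and submodularity. Hence

$$g(S')\ge W+\omega-2\delta,\qquad g(S^\circ)\ge E+W.$$

Let $S$ be the better of $S'$ and $S^\circ$. We have $R\ge1+c$; for $c=1$ this uses $p\ge2$ and $d\ge1$. The right side of (13) is therefore

$$(\omega+W)+c(E+W)+(R-1-c)W\le R\,(g(S)+2\delta).$$

It follows that $g(S)\ge1/R-6\delta=\alpha$. By (8) and (14), $\theta$ lies in the required hull with

$$K=2d+\big(1+(p+1)^2\big)\bar\tau=2^{O(d)}(p/\delta)^{O(1/\delta)}.\qquad∎$$

## C Proofs for Section 6

**Proof of Theorem 6.1.** Take $S$ and $\theta$ from Theorem 5.1. By (2) and convexity of the norm, $\|\theta-\phi(S)\|\le K\lambda$. Thus $|g_\theta(A)-G(A;S)|\le K\rho$ for every feasible $A$, and

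$$F(S)\ge g_\theta(S)-K\rho\ge\alpha\max_{A\in\mathcal I}G(A;S)-2K\rho.$$

The upper bounds on the thresholds are Theorem 4.1(a) and (b). ∎

**Proof of Theorem 6.2.** For part 1, assume $\delta_0\le1/2$. Let $\pi(T)$ be the mean of $\xi$ under deployment $T$, and let $\ell_j(A)=-\sum_{e\in A}\ln(1-a_{ej})$. With $\chi(x)=1-\exp(-x)$,

$$G(A;T)=\sum_j\pi_j(T)\,\chi(\ell_j(A)).$$

Define an auxiliary modular instance on the $(m-1)$-dimensional simplex by

$$u_j(T)=\pi_j(T)\exp(-\ell_j(T)/\alpha),\qquad \phi(T)=\frac{u(T)}{\|u(T)\|_1},\qquad g_\theta(A)=\sum_j\theta_j\ell_j(A).$$

One element changes $\ln\pi_j$ and $\ell_j$ by at most $2\delta_0$ each. It therefore changes $\ln\phi_j$ by at most $8\delta_0/\alpha$.

Apply Theorem 5.1 with a ratio $\alpha'\in(\alpha,r(p,m-1))$. The resulting $\theta$ is within a factor $\exp(8K\delta_0/\alpha)$ of $\phi(S)$ in every coordinate. Choose $\delta_0$ so that $\alpha'\exp(-16K\delta_0/\alpha)\ge\alpha$. Then, for every $A\in\mathcal I$,

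$$\sum_ju_j(S)\big(\ell_j(A)-\ell_j(S)/\alpha\big)\le0.$$

Bound the concave function $\chi$ by its tangent at $\ell_j(S)/\alpha$, and use $\chi(x/\alpha)\le\chi(x)/\alpha$. This gives

$$G(A;S)\le\sum_j\pi_j(S)\,\chi(\ell_j(S)/\alpha)+\sum_ju_j(S)\big(\ell_j(A)-\ell_j(S)/\alpha\big)\le F(S)/\alpha.$$

So $S$ is $(\alpha,0)$-stable.

For part 2, use the feasible family from Theorem 4.1(a), with $d=m-1$, $\theta_0=0$ and $\sigma=0$. For $e\in V_j$, set $a_{ej}=\nu/N$ and $B_{je}=-1/N$. Set all other entries to zero. The feedback is then that of (3).

A set $T$ covers topic $j$ to extent at most $\nu x_j(T)$, while $V_j$ covers it to extent at least $\chi(\nu)$. By (6), every feasible $T$ satisfies

$$\frac{F(T)}{\max_{A\in\mathcal I}G(A;T)}\le\frac{\nu}{\chi(\nu)}\Big(r(p,m-1)+\frac{m^2}{\gamma}\Big).$$

Choose $\nu$ small and $\gamma$ large, so that the right side is below $\alpha$. Letting $N\to\infty$ then makes the items arbitrarily small. ∎
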